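# Learning to Bid in Coupled Markets: A $\sqrt T$ versus $T/\log T$ Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider active in one country of the European Frequency Containment Reserve (FCR) market faces an ordinary uniform-price auction and can learn to bid efficiently. We determine exactly when efficient learning remains possible for an arbitrary lossless network and a fixed set of bidding zones. The answer depends on one geometric property, which we call splitting. If the network splits the provider's zones, a polynomial-time algorithm has regret $O(\sqrt{T\log T})$ with full information, and polynomially vanishing average regret with bandit feedback. In every other case, the best regret achievable in polynomial time is of order $T/\log T$, assuming the Gap Exponential Time Hypothesis. The FCR market and all transport networks are of the first kind. A three-zone flow-based market is of the second kind as soon as the provider owns capacity in two zones. The obstruction is purely computational: with unlimited time and full information, regret $O(\sqrt T\log T)$ is achievable on every network.

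## 1 Introduction

Electricity and reserves are traded in zones connected by lines of limited capacity. In a coupled market, providers submit one offer curve per zone. An operator selects the cheapest offers that the grid can accommodate and pays a uniform price in each zone. The auction is repeated daily, so a provider can try to learn its offers from past results.

Markets differ in how they represent the grid. The FCR cooperation bounds each country's imports and exports. Transport models bound the exchange on each border. Flow-based and nodal markets impose Kirchhoff's laws, so that one trade loads several parallel paths.

Potfer, Wan and Gruet (2026) reduce the FCR market, for a single-country provider, to a uniform-price auction, and derive an efficient learning algorithm. They leave open the case of providers active in several countries, for whom interconnection constraints enter the learning problem itself. This work answers the general form of their question: *on which networks, and for which sets of zones, can a provider learn to bid efficiently?*

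### 1.1 Literature review

Online learning from the bidder's side was studied by Weed et al. (2016). For one multi-unit uniform-price auction, Brânzei et al. (2023) represent bids as paths in a graph and prove full-information upper and lower bounds of order $\sqrt T$, up to logarithms. Potfer et al. (2024) improve the bandit rates. Karaca et al. (2020) treat more general procurement auctions, against a given finite list of bids.

Offer curves under uncertainty were analysed by Anderson and Philpott (2002), and on radial networks by Holmberg and Philpott (2018). Multi-node problems are usually written as bilevel programs (Ghamkhari et al., 2016). Closest in spirit to our classification, Azizan Ruhi et al. (2016) approximate a deterministic curtailment problem on trees and contrast this with the hardness of general bilevel programs. Daskalakis and Syrgkanis (2016) prove that no-regret bidding is hard in simultaneous second-price auctions with a growing number of items. We use the same passage from online to offline hardness, but our network is fixed and the provider uses only two zones.

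Several of our tools have precedents. Moving prices slightly towards cost is a known robustness device in mechanism design (Balcan et al., 2008; Madarász and Prat, 2017). The covering number of convex functions is due to Bronshtein (1976). Chaining with a "good expert" comes from Han et al. (2020), and running one learner per decision point from Zinkevich et al. (2007). Decomposition by price level is classical for polymatroids (Fujishige, 2005).

### 1.2 Our Contributions

The main result is the following classification, for a provider active in $d$ zones. Regret is measured against all offer curves. The two lower bounds assume Gap-ETH.

| Feedback | Splitting, polynomial time | Not splitting, polynomial time | Any network, unlimited time |
|---|---|---|---|
| Full information | $O(\sqrt{T\log T})$ | $\Theta(T/\log T)$ | $O(\sqrt T\log T)$ |
| Bandit | $O(T^{1-1/(2d+4)})$ | $\Theta(T/\log T)$ | $O(T^{1-1/(4d+4)})$ |

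The proof has three parts.

1. On every network, a menu of $2^{O(d/\varepsilon)}$ bids loses only $O(d\varepsilon)$ per auction, whatever the opposing bids and the tie-breaking rule.
2. On every non-splitting network, an $\varepsilon$-optimal bid solves a gap satisfiability problem of size $\Theta(1/\varepsilon)$. Enumerating the menu is therefore essentially optimal.
3. On splitting networks, the clearing decomposes by price level, which gives efficient algorithms.

Section 2 presents the market and the reduction to a finite menu. Section 3 states the learning results, and Section 4 applies them to standard grid models. Section 5 concludes. The full proofs are in the appendix.

## 2 Market Modelling and Reduction to a Finite Menu

Let $\mathcal S$ be the set of zones. The *network* is a nonempty rational polytope
$$P\subseteq\Big\{y\in\mathbb R_+^{\mathcal S}:\ \sum_s y_s=D\Big\},$$
where $y_s$ is the quantity procured in zone $s$ and $D$ is the total demand. The provider we study, called the *principal*, is active in a set $Z\subseteq\mathcal S$ of $d$ zones. Its capacities are $\kappa_s\in[0,1]$.

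**Bidding.** In zone $s\in Z$, the principal submits a non-decreasing price function $b_s:[0,\kappa_s]\to[0,1]$. We identify it with the convex function $B_s(x)=\int_0^x b_s$, and call $B=(B_s)_{s\in Z}$ a *bid*. The *curve* $\Gamma(B_s)$ is the graph of $b_s$, completed by vertical segments so that it joins $(0,0)$ to $(\kappa_s,1)$.

The opposing offers in zone $s\in\mathcal S$ are described by the cost $R_s(z)$ of their cheapest $z$ units. This function is convex and piecewise linear, with slopes in $[0,1]$. Offers are completed at the price cap and surplus is discarded freely. Thus $R_s$ has slope $1$ for large $z$ and vanishes for $z\le0$.

### 2.1 Clearing the coupled market

The operator minimizes $\sum_{s\in Z}B_s(x_s)+\sum_{s\in\mathcal S}R_s(y_s-x_s)$ over $y\in P$ and the principal's allocation $x$, with $x_s=0$ outside $Z$. An *outcome* is a pair $(x,p)$ that satisfies, with some $y\in P$, the optimality conditions
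$$(x_s,p_s)\in\Gamma(B_s)\quad(s\in Z),\tag{1}$$
$$p_s\in\partial R_s(y_s-x_s)\quad(s\in\mathcal S),\tag{2}$$
$$p\cdot y\le p\cdot y'\quad(y'\in P).\tag{3}$$
Outcomes exist by convex duality. When there are several, an arbitrary tie-breaking rule selects one.

In the FCR market, $P$ is defined by bounds $|y_s-D_s|\le\bar t_s$. Condition (3) then says that unsaturated countries share a price, with lower prices for saturated exporters and higher prices for saturated importers. Choosing the smallest total payment, as Potfer et al. (2026) do, is one tie-breaking rule.

### 2.2 Utility maximizing provider

The principal has convex costs $C_s$, with $C_s(0)=0$ and slopes in $[0,1]$. Its utility is
$$u(x,p)=\sum_{s\in Z}\big(p_sx_s-C_s(x_s)\big).$$
We write $\overline u(B,R)$ and $\underline u(B,R)$ for the largest and smallest utility over all outcomes.

### 2.3 Reduction to a finite menu

Utility is discontinuous in the bid, and on a meshed grid lowering one offer can cause another to be rejected. Nevertheless, a finite menu is almost as good as the set of all bids.

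**Theorem 1.** *For every integer $m\ge2$ there is a menu of at most $16^{dm}$ bids, depending only on the capacities and costs, with the following property. For every bid $A$, some $B$ in the menu satisfies*
$$\underline u(B,R)\ \ge\ \overline u(A,R)-8d/m$$
*for all networks and all opposing bids $R$. The menu can be listed in time $2^{O(dm)}$ times a polynomial in the input length.*

*Proof sketch.* Move a bid's prices a fraction $\varepsilon$ of the way towards cost, and withhold the same fraction of its quantities. The utility lost in a zone is then at most $O(\varepsilon)+(x_s-x'_s)(p_s-p'_s)/\varepsilon$. On every network these products have a non-positive sum. The argument tolerates an error of order $\varepsilon^2$ in the functions $B_s$, and convex functions can be covered at that precision by $2^{O(1/\varepsilon)}$ elements. See Appendix A.1. ∎

### 2.4 Splitting networks

For a face $F$ of $P$, including $P$ itself, let $L_F=\operatorname{span}(F-F)$. Its vectors are the trades that keep the constraints saturated on $F$ saturated. A nonzero $g\in L_F$ is *elementary* if no nonzero vector of $L_F$ has support strictly contained in that of $g$.

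**Definition.** The network $P$ *splits* $Z$ if, for every face $F$, every elementary vector of $L_F$ with at least two nonzero coordinates in $Z$ has exactly two nonzero coordinates.

Coordinates of $g$ sum to zero, so such a vector is a multiple of $e_i-e_j$. Splitting fails when some congestion pattern allows two of the principal's zones to trade with each other, but only with the help of a third zone.

## 3 Online Learning

### 3.1 Setting and Notations

The pair $(P,Z)$ is fixed. The principal knows it, together with its capacities, its costs and the horizon $T$. In round $t$ it submits $B^t$, faces $R^t$, and obtains an outcome $(x^t,p^t)$.

**Feedback.** With *full information*, the principal observes $R^t$ after the round. With *bandit feedback*, it observes only $(x^t_s,p^t_s)_{s\in Z}$.

**Opposing bids.** The upper bounds hold for any fixed sequence $(R^t)$. The lower bounds use i.i.d. sequences.

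**Regret.** Let $\mathrm{Reg}_T$ be the worst case, over capacities, costs, opposing bids and tie-breaking rules, of
$$\sup_B\sum_{t=1}^T\overline u(B,R^t)-\mathbb E\sum_{t=1}^Tu(x^t,p^t).$$
The supremum is unchanged if $\underline u$ replaces $\overline u$ (Lemma 2 with $\delta=0$ and $\varepsilon\to0$). The benchmark therefore does not depend on tie-breaking.

**Running time.** Costs and opposing bids are given as rational piecewise linear functions. Algorithms output rational piecewise linear functions $b_s$, possibly with jumps. *Polynomial time* means polynomial in $T$ and in the length of these inputs.

We use the randomized Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017).

**Assumption (Gap-ETH).** There are $\gamma,\delta_0>0$ such that no randomized algorithm running in time $O(2^{\delta_0n})$ distinguishes satisfiable 3-CNF formulas with $n$ clauses from those in which every assignment violates at least $\gamma n$ clauses.

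**Theorem 2 (Dichotomy).** *Fix any network $P$ and any set of zones $Z$.*

1. *If $P$ splits $Z$, there are polynomial-time algorithms with regret $O(\sqrt{T\log T})$ under full information and $O(T^{1-1/(2d+4)})$ under bandit feedback.*
2. *Otherwise, a polynomial-time algorithm has regret $O(T/\log T)$ under bandit feedback. Even with full information, i.i.d. opposing bids, zero costs and positive capacity in only two zones, the following hold for every $\alpha>0$:*
   - *unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm has regret $O(T^{1-\alpha})$;*
   - *under Gap-ETH, no polynomial-time algorithm has regret $o(T/\log T)$;*
   - *under Gap-ETH, regret $O(T^{1-\alpha})$ cannot be achieved in time $2^{o(T^\alpha)}$.*

### 3.2 Proposed algorithms

We start with the algorithms that work on all networks.

**Theorem 3.** *On every network, the following regret bounds are achievable, with constants depending only on $d$:*

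- *(a) $O(T/\log T)$ with bandit feedback, in polynomial time;*
- *(b) $O(T/m+\sqrt T\log m)$ with full information, in time $2^{O(m)}$ times a polynomial, for any $2\le m\le\sqrt T$;*
- *(c) $O(T^{1-1/(4d+4)})$ with bandit feedback, in exponential time.*

For (a), run EXP3 on the menu of Theorem 1 with $m=\lfloor\log_2T/(8d)\rfloor$. On $n$ arms, EXP3 has expected regret $O(\sqrt{Tn\log n})$ against each fixed arm (Auer et al., 2002). Here $n\le\sqrt T$, so the approximation term $8dT/m$ dominates. Parts (b) and (c) are proved in Appendices A.2 and A.4.

For $\alpha<1/2$, part (b) gives regret $O(T^{1-\alpha})$ in time $2^{O(T^\alpha)}$. By Theorem 2, this trade-off between time and regret is optimal on every non-splitting network, under Gap-ETH.

On a splitting network, prices inside an interval depend only on the part of the bid inside that interval (Appendix A.3). A bid becomes a lattice path in dimension $d+1$, and its utility is a sum over edges. With full information, the algorithm selects the midpoint of the path, then the midpoints of the two halves, and so on. Each choice has its own exponential-weights learner. Appendix A.4 gives the analysis and proves part 1 of Theorem 2.

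### 3.3 Lower bound

**Theorem 4.** *Suppose $P$ does not split $Z$. There are fixed capacities, positive in only two zones, for which the following holds with zero costs. From a 3-CNF formula with $n$ clauses, one can compute in polynomial time a distribution $\mathcal D$ on $O(n)$ opposing bids and a number $\omega=\Theta(n^{-2})$ with this property. If a bid maximizes $\mathbb E_{R\sim\mathcal D}\,\overline u(\cdot,R)$ up to an additive error $\Delta$, it can be decoded in polynomial time into an assignment that is optimal up to $\Delta/\omega$ clauses.*

*Proof sketch.* An elementary trade through a third zone makes the allocation depend on the sign of $\theta-g_1p_1-g_2p_2$, where the third zone's offers determine $\theta$. Opposing bids can therefore compare any step of the first curve with any step of the second. Other opposing bids force each step to take one of two prices. The expected utility then encodes a quadratic function of Boolean variables. See Appendices A.5 and A.6. ∎

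*Proof of the lower bounds in Theorem 2.* Run the learner on i.i.d. samples from $\mathcal D$, with any polynomial-time tie-breaking rule. Let $\Delta_t\ge0$ be the error of $B^t$ in the sense of Theorem 4. Since $B^t$ is independent of $R^t$, we have $\mathbb E\sum_t\Delta_t\le\mathrm{Reg}_T$.

Decode all $T$ bids and keep the best assignment. By Markov's inequality, with probability at least $2/3$ it is optimal up to
$$\frac{3\,\mathrm{Reg}_T}{\omega T}=O\Big(\frac{n^2\,\mathrm{Reg}_T}{T}\Big)\quad\text{clauses}.\tag{4}$$

If $\mathrm{Reg}_T=O(T^{1-\alpha})$, a horizon polynomial in $n$ makes (4) smaller than $1$. A polynomial-time learner would then place 3-SAT in RP.

Suppose the simulation takes time $(T+n)^a$ and $\mathrm{Reg}_T=o(T/\log T)$. With $T=\lceil2^{\delta_0n/(2a)}\rceil$, the quantity (4) is $o(n)$, which contradicts Gap-ETH.

Finally, if $\mathrm{Reg}_T=O(T^{1-\alpha})$, take $T=\lceil(cn)^{1/\alpha}\rceil$ with $c$ a large constant. Then (4) is below $\gamma n$, and time $2^{o(T^\alpha)}=2^{o(n)}$ again contradicts Gap-ETH. ∎

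The hardness persists with discrete units and price ticks of size $1/K$. The opposing bids of Theorem 4 have a common denominator $O(n)$. By Lemma 2, restricting the principal to the grid costs $O(K^{-1/2})$ per round. Taking $K$ to be a suitably large multiple of $n^4$ rules out regret $\mathrm{poly}(K)\,T^{1-\alpha}$ in time $\mathrm{poly}(K,T)$, unless $\mathrm{NP}=\mathrm{RP}$.

## 4 Application to Standard Grid Models

In a *transport network*, $y\ge0$ is feasible if the net positions $y_s-D_s$ can be routed by a flow within given capacities. Transit nodes are allowed, so the FCR market is the case of a star.

In a *DC network*, the zones form a connected simple graph with positive reactances. Each line $\ell$ imposes $|\sum_sh_{\ell s}(y_s-D_s)|\le\bar f_\ell$, where $h_\ell$ is its vector of power transfer distribution factors and $\bar f_\ell>0$. We assume that these limits and the balance equation imply $y\ge0$. A line is *relevant* if its limit defines a facet of $P$.

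**Proposition 1.** *Every network splits a single zone, and a transport network splits every set of zones. A DC network fails to split $Z$ if and only if some relevant line $\ell$ lying on a cycle has $h_{\ell i}\ne h_{\ell j}$ for two zones $i,j\in Z$.*

The proof is in Appendix A.7. The last condition says that a transfer between two of the principal's zones loads a line that can be congested and belongs to a loop.

For example, take a triangle of identical lines. As a transport network it splits every $Z$. As a DC network, congestion on the line between zones 1 and 2 leaves only the trade $(1,1,-2)$. Changing the grid model thus moves a two-zone provider from regret $O(\sqrt{T\log T})$ to regret of order $T/\log T$.

## 5 Conclusion

For every fixed lossless network and set of zones, splitting decides whether bidding can be learned efficiently. The tractability of the FCR market extends to all transport networks and fails on the smallest meshed grid. When it fails, running EXP3 on a finite menu has the best worst-case regret order available in polynomial time, under Gap-ETH.

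Some questions remain open. We do not claim that the two polynomial bandit exponents are optimal. The efficient algorithms take time $T^{O(d)}$ and use linearly interpolated offers. Transmission losses and indivisible bids are outside the model.

## A Appendix

### A.1 Shading and the finite menu

**Lemma 1 (Monotonicity).** *If $(x,y,p)$ and $(x',y',p')$ satisfy (2) and (3), then $(x-x')\cdot(p-p')\le0$. If moreover $x=x'$, then $(x,y',p)$ also satisfies (2) and (3).*

*Proof.* By (2), $(p_s-p'_s)\big((y_s-x_s)-(y'_s-x'_s)\big)\ge0$ for each $s$. By (3), $p\cdot(y-y')\le0$ and $p'\cdot(y'-y)\le0$. Summing gives the first claim.

If $x=x'$, all these inequalities are equalities. Hence $p\cdot y'=p\cdot y$, and for each $s$ either $p_s=p'_s$ or $y_s=y'_s$. This gives the second claim. ∎

Define
$$\operatorname{dist}(A,B)=\max_{s\in Z}\Big[\max_{[0,\kappa_s]}(A_s-B_s)-\min_{[0,\kappa_s]}(A_s-B_s)\Big].$$
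This is at most the largest area between two corresponding curves. Extend bids and costs beyond $\kappa_s$ with slope $1$. For $0<\varepsilon\le1/2$, the *shaded bid* $B^\varepsilon$ is
$$B_s^\varepsilon(x)=(1-\varepsilon)H_s\Big(\frac{x}{1-\varepsilon}\Big),\qquad H_s=(1-\varepsilon)B_s+\varepsilon C_s.$$

**Lemma 2 (Shading).** *If $\operatorname{dist}(A,B)\le\delta$ and $\operatorname{dist}(B',B^\varepsilon)\le\delta$, then for all $P$ and $R$,*
$$\underline u(B',R)\ge\overline u(A,R)-d\,(2\varepsilon+3\delta/\varepsilon).$$

*Proof.* Let $(x,p)$ be an outcome of $A$ and $(x',p')$ an outcome of $B'$. Fix a zone, drop its index, and set $z=x'/(1-\varepsilon)$. Since $p\le1$, it is a subgradient at $x$ of the extended function $A$. Hence
$$p(x-z)\ge A(x)-A(z)\ge B(x)-B(z)-\delta.$$
Similarly, $p'((1-\varepsilon)x-x')\le B'((1-\varepsilon)x)-B'(x')\le(1-\varepsilon)(H(x)-H(z))+\delta$, so
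$$p'(x-z)\le H(x)-H(z)+2\delta.$$
Subtract this inequality from $1-\varepsilon$ times the first one:
$$((1-\varepsilon)p-p')(x-z)\ge-\varepsilon\,(C(x)-C(z))-3\delta.$$
The left side equals $(p-p')(x-x')-\varepsilon px+\varepsilon p'z$. Therefore
$$px-C(x)\le p'z-C(z)+\frac{(p-p')(x-x')+3\delta}{\varepsilon}.$$
Since $0\le z-x'\le2\varepsilon$, we have $p'z-C(z)\le p'x'-C(x')+2\varepsilon$. Sum over the zones and apply Lemma 1. ∎

The next lemma is a constructive form of Bronshtein's bound.

**Lemma 3 (Covering).** *One can list, in time $2^{O(dm)}$ times a polynomial, a set $\mathcal N_m$ of at most $16^{dm}$ bids such that every bid is within distance $2/m^2$ of one of them.*

*Proof.* It suffices to treat one zone and take products. For a bid $A$, let
$$G(v)=\max_{0\le x\le\kappa}\big(vx-x^2/2-A(x)\big).$$
This function vanishes for $v\le0$. As the conjugate of a 1-strongly convex function, it is convex with a 1-Lipschitz derivative. Put $a_j=\lfloor m^2G(j/m)\rfloor$ for $-1\le j\le2m$. Then $a_{-1}=a_0=0$, and all second differences of $(a_j)$ lie in $\{-1,0,1,2\}$. There are $16^m$ sequences with these properties.

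For each such sequence, let
$$\varphi(x)=\max_{0\le j\le2m}\big(jx/m-a_j/m^2\big)-x^2/2.$$
We have $A(x)+x^2/2=\max_v(vx-G(v))$, with a maximizer in $[0,2]$ at which $G'=x$. Moving $v$ to the nearest multiple of $1/m$ loses at most $1/(8m^2)$. So the sequence of $A$ gives $-1/(8m^2)\le\varphi-A\le1/m^2$.

Replace $\varphi$ by $x\mapsto\max_{p\in[0,1]}\min_{\xi\in[0,\kappa]}\big(\varphi(\xi)+p(x-\xi)\big)$. This operation is monotone, commutes with adding constants, and fixes $A$. It therefore preserves both bounds. The result is convex with slopes in $[0,1]$. Since $\varphi$ is piecewise concave, the result is piecewise linear and is computed from the $O(m)$ breakpoints and endpoints of $\varphi$. Subtracting its value at $0$ gives a bid. ∎

*Proof of Theorem 1.* Take the menu $\{B^{1/m}:B\in\mathcal N_m\}$ and apply Lemma 2 with $\varepsilon=1/m$ and $\delta=2/m^2$. ∎

### A.2 Full information on an arbitrary network

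We use three standard bounds on the regret of exponential weights (Hedge) with $n$ experts and rate $\eta$ (Freund and Schapire, 1997; Cesa-Bianchi and Lugosi, 2006).

- **(H1)** If losses lie in $[0,1]$ and some expert is known to have total loss at most $\Lambda$, a suitable $\eta$ gives regret at most $\sqrt{2\Lambda\ln n}+\ln n$.
- **(H2)** If the payoffs of round $t$ lie in an interval of length $r_t$, the regret is at most $\frac{\ln n}\eta+\frac\eta8\sum_tr_t^2$.
- **(H3)** For non-negative losses $\ell_{t,i}$ and Hedge probabilities $\mu_{t,i}$, the regret is at most $\frac{\ln n}\eta+\frac\eta2\sum_{t,i}\mu_{t,i}\ell_{t,i}^2$.

*Proof of Theorem 3(b).* We may assume $m=2^{\bar k}$. Build a tree whose nodes at level $k=1,\dots,\bar k$ are the elements of $\mathcal N_{2^k}$. Attach level 1 to a root. Attach each node of level $k+1$ to a node of level $k$ within distance $2\cdot4^{-k}$.

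The *own bid* of a level-$k$ node $v$ is $v$ shaded by $2^{-k}$. After round $t$, compute one outcome of this bid and call its utility $g_t(v)$. Let $\Delta_k=11d\,2^{-k}$.

Fix a bid $A$ and a leaf within distance $2\cdot4^{-\bar k}$ of it. The level-$k$ node $v_k$ on the branch of this leaf is within $3\cdot4^{-k}$ of $A$. Lemma 2 gives
$$\overline u(A,R^t)\le g_t(v_k)+\Delta_k\qquad\text{for all }k,t.\tag{5}$$

Let $c_t(v)$ be the minimum of $d$ and of the values $g_t(w)+\Delta_{\mathrm{level}(w)}$, where $w$ ranges over $v$ and its non-root ancestors. Each node runs Hedge over its children and, except at the root, its own bid. The own bid has payoff $\min\{g_t(v),c_t(v)\}$. A child $w$ has payoff $f_t(w)$, defined recursively as the weighted average payoff of the learner at $w$.

All payoffs at $v$ lie in $[-d,c_t(v)]$. Measure losses from $c_t(v)$. They lie in $[0,2d]$, and at level $k$ the own bid loses at most $\Delta_k$ per round. The logarithm of the number of experts is $O(2^k)$. By (H1), the regret at $v$ is $O(\sqrt{T\Delta_k2^k}+2^k)=O(\sqrt T)$. The root has $O(1)$ children, so the same bound holds there.

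By (5), $f_t(v_{\bar k})\ge\overline u(A,R^t)-\Delta_{\bar k}$. Summing the regrets along the branch gives
$$\sum_tf_t(\mathrm{root})\ge\sum_t\overline u(A,R^t)-O(T/m+\bar k\sqrt T).$$
In each round, descend from the root using the Hedge distributions until an own bid is selected. Its expected value of $g_t$ is at least $f_t(\mathrm{root})$. Submit this bid shaded once more, by $1/T$. By Lemma 2 with $\delta=0$, it earns at least $g_t-2d/T$ under any tie-breaking rule. ∎

### A.3 Locality on splitting networks

Here and in A.4 we remove zones of zero capacity from $Z$, which preserves splitting. A bid is *strict* if each curve is $\{(q_s(\pi),\pi):\pi\in[0,1]\}$ for an increasing bijection $q_s:[0,1]\to[0,\kappa_s]$.

For a strict bid, $(x_s,p_s)_{s\in Z}$ is unique. Indeed, for two outcomes each product $(x_s-x'_s)(p_s-p'_s)$ is positive unless the two points coincide, while their sum is non-positive by Lemma 1.

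For a closed interval $I\subseteq[0,1]$, let $p^I$ be the vector obtained by projecting each $p_s$, $s\in Z$, onto $I$.

**Lemma 4 (Locality).** *Suppose $P$ splits $Z$, and fix $R$. If two strict bids have the same functions $q_s$ on $I$, their outcomes have the same $p^I$.*

*Proof.* For $p\in\mathbb R^Z$, define the convex piecewise linear function
$$G(p)=-\min_{y\in P}\Big[\sum_{s\in Z}p_sy_s+\sum_{s\notin Z}R_s(y_s)\Big].$$

**Step 1 (kinks).** Cut $P$ into cells along the hyperplanes where some $y_s$, $s\notin Z$, is a breakpoint of $R_s$. The objective is affine on each cell.

If $G$ is not differentiable at $p$, two minimizers have different $y_Z$. A nondegenerate piece of the segment between them lies in one cell. So that cell has an edge of minimizers along which $y_Z$ varies.

The direction $g$ of this edge spans a space $\{g'\in L_F:g'_s=0\text{ for }s\in J\}$, for some face $F$ and set $J$. Hence $g$ is elementary. The objective is constant on the edge, so
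$$\sum_{s\in Z}p_sg_s+\sum_{s\notin Z}r_sg_s=0,$$
where $r_s$ is the slope of $R_s$ on the cell. By splitting, this equation has the form $p_s=\text{const}$ or $p_s=p_{s'}$. Thus all kinks of $G$ lie in finitely many hyperplanes of these two types. Call a point *generic* if it avoids them and has distinct coordinates.

**Step 2 (gradients).** Say that a vector $w$ *follows* a vector $a$ if, for all $s$, $w_sa_s\ge0$ and $w_s=0$ whenever $a_s=0$. Let $p$ and $r$ be generic, with coordinates in the same order. We claim that $\nabla G(r)-\nabla G(p)$ follows $r-p$.

The segment from $p$ to $r$ crosses only hyperplanes $p_s=\text{const}$. After a small perturbation of its endpoints, it crosses the same hyperplanes one at a time. At each crossing the gradient jumps by a multiple of $e_s$, by continuity of $G$. By convexity, the jump is zero or has the sign of $r_s-p_s$. This proves the claim.

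**Step 3 (subgradients).** For every $p$ and $v\in\partial G(p)$, there is $v'\in\partial G(p^I)$ such that $v'-v$ follows $p^I-p$.

The set of $v$ with this property is convex. So it suffices to treat $v=\nabla G(p^n)$ for a generic sequence $p^n\to p$. Choose generic $r^n\to p^I$, ordered as $p^n$, with $r^n_s=p^n_s$ whenever $p_s\in I$. To do so, place the coordinates coming from below $I$ slightly below both $I$ and the retained coordinates, in their original order. Treat those from above symmetrically. Along a subsequence, $\nabla G(r^n)$ is a constant $v'\in\partial G(p^I)$, and Step 2 applies.

**Step 4 (projection).** On $[0,1]$, let $\psi_s(\pi)=R_s^*(\pi)+\int_0^\pi q_s$, where $R_s^*$ is the convex conjugate. Set $\Psi(p)=G(p)+\sum_{s\in Z}\psi_s(p_s)$.

At an outcome, (2) and (3) show that $y$ attains the minimum defining $G$, so $-y_Z\in\partial G(p_Z)$. Conditions (1) and (2) give $y_s\in\partial\psi_s(p_s)$. By Step 3 and the monotonicity of each $\partial\psi_s$, the function $\Psi$ has a subgradient at $p^I$ that follows $p^I-p_Z$. This is the optimality condition for $p^I$ to minimize $\Psi$ on the cube $I^Z$.

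On this cube, $\Psi$ is strictly convex. Up to an additive constant, it depends on the bid only through the restriction of $q$ to $I$. So the two bids give the same minimizer. ∎

### A.4 Learning over paths

Let $N\ge4$ and $M=(d+1)N$. Consider lattice paths from $0$ to $(N,\dots,N)$ in $\{0,\dots,N\}^{d+1}$, made of $M$ positive unit steps. Write $|a|$ for the coordinate sum of a point $a$, and map $a$ to the price and quantities
$$\pi(a)=\frac{a_0+|a|/M}{N+1},\qquad q_s(a)=\kappa_s\,\frac{a_s+|a|/M}{N+1}.$$
Every step increases all of these strictly. By linear interpolation, each path defines a strict bid.

**Approximation.** Given any bid, let $q_s(\pi)$ be the largest quantity on its curve at price $\pi$, extended by $0$ for $\pi<0$ and by $\kappa_s$ for $\pi>1$. Take a path through the points $\big(k,(\lfloor Nq_s(k/N)/\kappa_s\rfloor)_s\big)$, $0\le k\le N$. Its supply functions satisfy
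$$q_s(\pi-2/N)-2/N\le q'_s(\pi)\le q_s(\pi+2/N)+2/N.$$
The area between the curves, and hence the distance, is $O(1/N)$. Apply this to $A^\varepsilon$ with $\varepsilon=N^{-1/2}$, and use Lemma 2 with $B=A$. It follows that restricting the benchmark to paths costs $O(T/\sqrt N)$.

**Rewriting the utility.** For a path bid, let $U_s(\pi)=\pi q_s(\pi)-C_s(q_s(\pi))$. For an edge $e=(a,a')$ of the path, set $I=[\pi(a),\pi(a')]$ and
$$w_t(e)=\sum_{s\in Z}\big[U_s(p^I_s)-U_s(\pi(a))\big],$$
where $p$ is the price vector against $R^t$. These terms telescope along the path to the utility $\sum_sU_s(p_s)$, and $|w_t(e)|=O(1/N)$.

If $P$ splits $Z$, Lemma 4 shows that $w_t(e)$ is the same for all paths through $e$. With full information it is computed by clearing the market for one such path, which is a convex quadratic program. With bandit feedback it is known for every edge of the path played.

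*Proof of Theorem 2, part 1, full information.* Take $N=T$. For each depth $j\le\lceil\log_2M\rceil$ and each pair $a\le b$ with $|b|-|a|\ge2$, run Hedge over the *midpoints* of the pair. These are the points $c$ with $a\le c\le b$ and $|c|=\lfloor(|a|+|b|)/2\rfloor$. Use the rate $\eta_j=\sqrt{8^j\ln N/T}$.

A path is sampled by drawing a midpoint for the full pair at depth $0$, then recursing on both halves at depth $1$, and so on. Let $V_t^j(a,b)$ be the expected sum of $w_t$ over the subpath sampled from $(a,b)$ at depth $j$. The payoff of midpoint $c$ is $V_t^{j+1}(a,c)+V_t^{j+1}(c,b)$. Dynamic programming computes all these values in polynomial time.

Fix a comparison path and bisect it in the same way. By telescoping, the regret against it is the sum, over its pairs, of the local regrets against its midpoints. At depth $j$ there are at most $2^j$ pairs. Each has length $O(M2^{-j})$, and so has payoffs of size $O(2^{-j})$.

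Suppose that in round $t$ none of the comparison path's $d$ prices lies in $[\pi(a),\pi(b)]$. Apply Lemma 4 to $[0,\pi(a)]$ and to $[\pi(b),1]$. Changing the path between $a$ and $b$ then changes neither its prices nor its quantities. All midpoints of $(a,b)$ therefore have the same payoff in that round.

Each price belongs to at most two intervals of depth $j$. So in each round at most $2d$ pairs of that depth have unequal payoffs. By (H2), the total regret at depth $j$ is
$$O\Big(\frac{2^j\ln N}{\eta_j}+\eta_jT4^{-j}\Big)=O\big(2^{-j/2}\sqrt{T\log T}\big).$$
Summing over $j$ and adding the approximation cost $O(\sqrt T)$ proves the bound. ∎

*Proof of Theorem 2, part 1, bandit feedback.* Map edge payoffs affinely to losses $\ell_t(e)\in[0,1]$, at a scale of order $N$. Run Hedge over all paths, with edge estimates
$$\hat\ell_t(e)=\ell_t(e)\,\mathbf 1\{e\text{ played}\}\big/\Pr(e\text{ played}).$$
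Weight pushing implements this in polynomial time (Takimoto and Warmuth, 2003).

There are at most $(d+1)^M$ paths and $E=O(N^{d+1})$ edges. The estimates are unbiased. By Cauchy–Schwarz, the second-moment sum in (H3) has expectation at most $ME$ per round. The regret is thus $O(M\sqrt{TE})$ in rescaled losses, which is $O(\sqrt{TN^{d+1}})$ in utility. Add $O(T/\sqrt N)$ and take $N$ of order $T^{1/(d+2)}$. ∎

*Proof of Theorem 3(c).* Use the path construction with $d=1$ separately in each zone. This gives at most $4^{dN}$ strict bids, again at approximation cost $O(T/\sqrt N)$.

In a given round, partition these bids according to their outcome $(x_s,p_s)_{s\in Z}$. Conditions (2) and (3) do not involve the bid. Hence the class of the bid played consists exactly of the bids whose curves contain the observed points, and the principal can identify it.

Assign to each class a $d$-tuple of edges, taken from one of its bids, that contains its outcome. Two classes with the same tuple would share an outcome. So there are $O(N^{2d})$ classes.

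Run Hedge, giving each bid in the observed class the observed loss, rescaled to $[0,1]$ and divided by the probability of the class. Give the other bids zero. These estimates are unbiased, and the expected second-moment sum per round is at most the number of classes. By (H3), the regret is $O(\sqrt{TN^{2d+1}}+T/\sqrt N)$. Take $N$ of order $T^{1/(2d+2)}$. ∎

### A.5 A two-zone market inside every non-splitting network

Suppose $P$ does not split $Z$. Choose a face $F$ and a rational elementary vector $g\in L_F$ whose support $J$ contains two zones $1,2\in Z$ and a third zone $3$. All constants below are rational and depend only on $P$ and $Z$.

Let $N_F$ be the cone of price vectors for which every point of $F$ satisfies (3). It spans $L_F^\perp$ and contains all constant vectors. So its relative interior contains a point $p^0\in(0,1)^{\mathcal S}$.

Since $g$ is elementary, $L_F\cap\mathbb R^J=\mathbb Rg$. The projection of $L_F^\perp$ onto $\mathbb R^J$ is therefore $g^\perp$. As $g_3\neq0$, we can perturb $p^0$ so that
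$$\theta^0:=g_1p^0_1+g_2p^0_2\ne0.$$
There is also $\rho_0>0$, with all $p_s^0\pm\rho_0\in(0,1)$, such that
$$\text{every }p_J\in g^\perp\text{ with }\|p_J-p^0_J\|_\infty\le\rho_0\text{ extends to some }p\in N_F\cap(0,1)^{\mathcal S}.\tag{6}$$
Choose $0<\rho\le\rho_0$ with $(|g_1|+|g_2|)\rho\le|g_3|\rho_0$, and set $\underline p_s=p^0_s-\rho$.

Let $y^0$ be in the relative interior of $F$. Since $P\subseteq\mathbb R^{\mathcal S}_+$, we have $y^0_s>0$ on $J$. Choose $\tau_0>0$ and $\kappa\in(0,1]$ so that, for $|\tau|\le\tau_0$, the point $y^0+\tau g$ stays in the relative interior of $F$ and its coordinates in $J$ exceed $\kappa$. The principal has capacity $\kappa$ in zones 1 and 2, no capacity elsewhere, and zero costs.

The *hook* $\mathcal H_s(X,\Pi)$ with corner $(X,\Pi)$ is the residual demand curve made of three parts:

- the *top* $\{x\le X,\ p=\Pi\}$;
- the *side* $\{x=X,\ \underline p_s\le p\le\Pi\}$;
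- the *floor* $\{x\ge X,\ p=\underline p_s\}$.

**Lemma 5.** *Let $X_s\in[0,\kappa]$ and $|\Pi_s-p_s^0|\le\rho$ for $s=1,2$. Let $\bar\tau\in[0,\tau_0]$ and $|\theta-\theta^0|\le(|g_1|+|g_2|)\rho$. One can construct opposing bids such that, for every bid $B$, the outcomes restricted to zones 1 and 2 are exactly the points that satisfy, for some $\tau$,*
$$(x_s,p_s)\in\Gamma(B_s)\cap\mathcal H_s(X_s+g_s\tau,\Pi_s)\qquad(s=1,2),\tag{7}$$
$$\tau\in\arg\max_{|\tau'|\le\bar\tau}\ (\theta-g_1p_1-g_2p_2)\,\tau'.\tag{8}$$

*Proof.* Let $r=p_3^0-(\theta-\theta^0)/g_3$, which is within $\rho_0$ of $p^0_3$. Give $R_s$ slope $1$ beyond $D+1$, and the following slopes on $[0,D+1]$:

- for $s=1,2$: $\underline p_s$ up to $y_s^0-X_s$, then $\Pi_s$;
- for $s=3$: $r$ within distance $|g_3|\bar\tau$ of $y_3^0$, with $p_3^0-\rho_0$ before and $p_3^0+\rho_0$ after;
- for the other $s\in J$: $p_s^0$;
- for $s\notin J$: $0$ up to $y^0_s$, then $1$.

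Consider $y=y^0+\tau g$ with $|\tau|\le\bar\tau$. In zones 1 and 2, condition (2) says that $(x_s,p_s)$ lies on the hook in (7). On $J\setminus\{1,2,3\}$ it says that $p_s=p_s^0$. Outside $J$ it allows any price in $[0,1]$. Given these conditions, $g\cdot p=0$ is equivalent to
$$g_3(p_3-r)=\theta-g_1p_1-g_2p_2,$$
and it implies $|p_3-p_3^0|\le\rho_0$. Under this equation, condition (2) in zone 3 is exactly (8).

Given a solution of (7) and (8), define $p_3$ by this equation and extend the prices using (6). Conditions (1)–(3) then hold.

Conversely, let $(x,p)$ be an outcome. Let $\tau$ minimize $\sum_{s=1,2}R_s(y^0_s+\tau g_s-x_s)-\theta\tau$ over $|\tau|\le\bar\tau$. The optimality condition gives subgradients $p'_1,p'_2$ that satisfy (8). As above, they extend to a vector $p'$ such that $(x,y^0+\tau g,p')$ satisfies (2) and (3). By Lemma 1, so does $(x,y^0+\tau g,p)$. Since $y^0+\tau g$ is in the relative interior of $F$, condition (3) gives $g\cdot p=0$. Then (7) and (8) follow. ∎

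### A.6 Proof of Theorem 4

**Step 1 (a quadratic function).** Represent the variables of the formula by signs $z_{1,i}\in\{\pm1\}$. For a clause with literal values $l_1,l_2,l_3\in\{\pm1\}$, introduce four new signs $w_0,w_{12},w_{13},w_{23}$ and the term
$$\tfrac14\sum_{a<b}w_{ab}(l_a-l_b)+\tfrac12(1+w_0)(l_1+l_2+l_3-2).$$
After maximizing over the new signs, the first part indicates that the literals are not all equal, and the second that they are all true. So the maximum is $1$ if the clause is satisfied and $0$ otherwise.

Call the new signs $z_{2,j}$, and let $Q(z)$ be the sum of the terms. Apart from a constant, $Q$ consists of $O(n)$ monomials with bounded coefficients. Each is linear or has the form $z_{1,i}z_{2,j}$. The maximum of $Q$ is the largest number of simultaneously satisfiable clauses, and $z_1$ always satisfies at least $Q(z)$ clauses. Pad both families to $4n$ signs.

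**Step 2 (cells).** Let $h=\eta/n$ for a small rational constant $\eta$. For $s=1,2$ and $1\le i\le4n$, set
$$X_{s,i}=\kappa-2(4n+1-i)|g_s|h,\qquad\Pi_{s,i}=p_s^0+2ih/|g_s|.$$
Define local coordinates by $x=X_{s,i}+\xi|g_s|h$ and $p=\Pi_{s,i}+\pi h/|g_s|$. *Cell* $(s,i)$ is the square $|\xi|,|\pi|\le1$. Its corners are SW $=(-1,-1)$, SE $=(1,-1)$, NW $=(-1,1)$ and NE $=(1,1)$. The NE corner of a cell is the SW corner of the next.

All points with $|\xi|\le1$ and $|\pi|\le2$ are within $O(\eta)$ of $(\kappa,p_s^0)$. For small $\eta$, their prices are within $\rho/4$ of $p^0_s$. Their revenues $xp$ also exceed every revenue available on a floor by at least $\kappa\rho/2$.

The *ideal bid* with signs $z$ offers the quantity range of cell $(s,i)$ at the local price $\pi=z_{s,i}$. It bids $0$ before the first cell and $1$ after the last. Its curve contains three corners of each cell. It misses SE if $z_{s,i}=1$, and NW if $z_{s,i}=-1$.

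An arbitrary bid is decoded as follows. Set $z_{s,i}=-1$ if $\Gamma(B_s)$ has a point with $\xi>-1$ and $\pi\le-1$, and $z_{s,i}=1$ otherwise. This takes polynomial time and recovers the signs of an ideal bid.

**Step 3 (corner scenarios).** For a corner $c$ of a cell in zone $s$, let $\lambda_c\ge0$ be the revenue at $c$ minus the largest revenue on $\Gamma(B_s)\cap\mathcal H_s(c)$. It vanishes if the curve contains $c$.

The *corner scenario* of $c$ is given by Lemma 5 with $\bar\tau=0$ and $\theta=\theta^0$. It uses the corner $c$ in zone $s$, and the SW corner of the first cell in the other zone. In this scenario $\overline u\le\text{const}-\lambda_c$, with equality for ideal bids.

For $c\in\{\mathrm{SE},\mathrm{NW}\}$, let $a_c=\Theta(h)$ be the revenue at $c$ minus the revenue at SW. We claim that
$$z_{s,i}=1\ \Rightarrow\ \lambda_{\mathrm{SE}}\ge a_{\mathrm{SE}},\qquad z_{s,i}=-1\ \Rightarrow\ \lambda_{\mathrm{NW}}\ge a_{\mathrm{NW}}.\tag{9}$$
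In the first case, every point of the SE hook has $\pi\le-1$, so those on the curve have $\xi\le-1$. In the second case, a point of the curve on the NW hook either lies on the floor or has $\xi\le-1$. If $\xi\le-1$, monotonicity of the curve gives $\pi\le-1$. In both cases the revenue is at most that at SW, which proves (9). Ideal bids give equality, since SW lies on both hooks.

Define the *defect* $\phi_{s,i}$ as $1/h$ times the sum of the three losses $\lambda_c$ other than the one bounded in (9). It is zero for ideal bids.

Given $K>0$ and $|v|\le K/2$, weight the scenarios of SW and NE by $K$, that of SE by $(K-v)h/a_{\mathrm{SE}}$, and that of NW by $(K+v)h/a_{\mathrm{NW}}$. All four weights are $\Theta(K)$. By (9), for a constant $c_1>0$, the weighted utility is at most
$$\text{const}+h\,v\,z_{s,i}-c_1Kh\,\phi_{s,i},\tag{10}$$
with equality for ideal bids.

A small defect also forces the shape of the curve. If $\phi_{s,i}$ is below a small constant $c_0$, the best points on the three hooks are not on the floor. On the top or the side, the revenue lost is proportional to the distance from the corner. So the curve passes within local distance $O(\phi_{s,i})$ of the corners $(-1,z_{s,i})$ and $(1,z_{s,i})$. By monotonicity, and for $c_0$ small enough,
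$$|\pi-z_{s,i}|\le\min\{O(\phi_{s,i}),\tfrac14\}\quad\text{at all points of the curve with }|\xi|\le\tfrac12.\tag{11}$$

**Step 4 (test scenarios).** Take cells $(1,i)$ and $(2,j)$ and a sign $\vartheta\in\{\pm1\}$. We drop the cell indices. Apply Lemma 5 with the corner at local position $(0,2)$ in each cell, with $\bar\tau=h/2$, and with
$$\theta=g_1\Pi_1+g_2\Pi_2+\vartheta h,$$
where $(X_s,\Pi_s)$ now denote the cell centres.

Write $\sigma_s=\operatorname{sign}g_s$ and $\tau=h\zeta$. The hook in (7) has its corner at $(\sigma_s\zeta,2)$. Condition (8) gives $\zeta=\frac12\operatorname{sign}(\vartheta-\sigma_1\pi_1-\sigma_2\pi_2)$ whenever the argument is nonzero.

Suppose both defects are below $c_0$. By (11) and monotonicity, each curve meets its hook only on the side. Thus $\xi_s=\sigma_s\zeta$, and (11) applies to $\pi_s$. Put $\alpha=\sigma_1z_1$ and $\beta=\sigma_2z_2$. The integer $\vartheta-\alpha-\beta$ is odd, and it differs from $\vartheta-\sigma_1\pi_1-\sigma_2\pi_2$ by at most $1/2$. Hence
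$$\zeta=\tfrac12\operatorname{sign}(\vartheta-\alpha-\beta)=\tfrac14(\vartheta-\alpha-\beta-\vartheta\alpha\beta).$$
With this value of $\zeta$, the utility of an ideal bid is
$$\begin{aligned}\Phi(z_1,z_2)&=\sum_{s=1,2}(X_s+g_sh\zeta)\big(\Pi_s+z_sh/|g_s|\big)\\&=\sum_sX_s\Pi_s+h\sum_s\frac{X_sz_s}{|g_s|}+h\zeta\,(g_1\Pi_1+g_2\Pi_2)-\frac{h^2}2(1+\alpha\beta).\end{aligned}$$
Its linear coefficients are $O(h)$. Its coefficient of $z_1z_2$ is
$$-\sigma_1\sigma_2\,h\Big(\frac{\vartheta\,(g_1\Pi_1+g_2\Pi_2)}4+\frac h2\Big).$$
Recall that $g_1\Pi_1+g_2\Pi_2=\theta^0+O(\eta)$ and $\theta^0\ne0$. For small $\eta$, this coefficient has size $\Theta(h)$, and $\vartheta$ selects its sign.

Every bid satisfies
$$\overline u\le\Phi(z_1,z_2)+O\big(h(\phi_1+\phi_2)\big).\tag{12}$$
If both defects are below $c_0$, the quantities are those of the ideal bid and (11) bounds the price error. Otherwise $\phi_1+\phi_2\ge c_0$. The revenue on each hook is at most that at its corner, so $\overline u\le\sum_sX_s\Pi_s+O(h)\le\Phi+O(h)$, which again gives (12).

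**Step 5 (the distribution).** For each bilinear monomial of $Q$, include a test scenario. Choose $\vartheta$ and a weight of size $O(1)$ so that the weighted coefficient of $z_{1,i}z_{2,j}$ is $h$ times that of the monomial.

Let $k_{s,i}$ be the number of monomials containing $z_{s,i}$. Include the four corner scenarios of each cell. Choose $v=O(k_{s,i})$ in (10) so that the total linear coefficient of $z_{s,i}$ is $h$ times its coefficient in $Q$. Take $K=K_0(1+k_{s,i})$. For a large constant $K_0$, we have $|v|\le K/2$, and the negative terms in (10) absorb all error terms in (12).

The total weight is $W=\Theta(n)$. Normalize the weights to obtain $\mathcal D$, and set $\omega=h/W=\Theta(n^{-2})$. For a number $U_0$ independent of $B$,
$$\mathbb E_{R\sim\mathcal D}\,\overline u(B,R)\le U_0+\omega\,Q(z(B)),$$
with equality for ideal bids. The optimal expected utility is thus $U_0+\omega\max Q$. A bid with error $\Delta$ has $Q(z(B))\ge\max Q-\Delta/\omega$, and Step 1 concludes the proof. ∎

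### A.7 Proof of Proposition 1

The claim for a single zone is immediate from the definition.

**Transport networks.** Let $g\in L_F$ be elementary, scaled so that $y$ and $y+g$ both lie in $F$. Decompose the difference of their flows into paths and cycles that agree with it in sign on every arc. One path joins zones $i$ and $j$ with $g_i>0>g_j$, and carries some $a>0$.

Adding this path to the first flow, or removing it from the second, preserves feasibility. So $y+a(e_i-e_j)$ and $y+g-a(e_i-e_j)$ lie in $P$. Their midpoint lies in $F$, so both lie in $F$. Hence $e_i-e_j\in L_F$, and $g$ has support $\{i,j\}$.

**DC networks.** Suppose a relevant line $\ell=\{a,b\}$ lies on a cycle and $h_{\ell i}\ne h_{\ell j}$. Up to scaling and an additive constant, $h_\ell$ is the electrical potential of a unit current from $a$ to $b$. Some component of the graph with $a$ and $b$ removed is adjacent to both. By the maximum principle, the potential there lies strictly between its values at $a$ and $b$.

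So $h_\ell$ takes at least three values, and some zone $k$ has $h_{\ell k}\notin\{h_{\ell i},h_{\ell j}\}$. A facet of $\ell$ has direction space $\{g:\sum_sg_s=0,\ h_\ell\cdot g=0\}$. This space contains the elementary vector
$$(g_i,g_j,g_k)=(h_{\ell j}-h_{\ell k},\ h_{\ell k}-h_{\ell i},\ h_{\ell i}-h_{\ell j}),$$
whose three entries are nonzero. Thus $P$ does not split $Z$.

Conversely, suppose there is no such line. Let $g\in L_F$ be elementary, with $g_i,g_j\ne0$ for distinct $i,j\in Z$. The space $L_F$ consists of the balanced injections that induce no flow on the relevant lines saturated on $F$.

Suppose one of these lines has $h_{\ell i}\ne h_{\ell j}$. It is then a bridge separating $i$ from $j$, and $g$ induces no flow on it. The restriction of $g$ to the side of $i$ is balanced. It induces the same flows as $g$ on that side and none elsewhere, so it belongs to $L_F$. This contradicts the minimality of the support of $g$.

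Hence all these lines have $h_{\ell i}=h_{\ell j}$. Then $e_i-e_j\in L_F$, and $g$ has support $\{i,j\}$. ∎
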